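# Tight Depth Bounds for Parallel Local Search in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel implementations of the Louvain method stop after a fixed number of rounds, whether or not some vertices still want to move. The known justification is a P-completeness theorem. It concerns Louvain's own output on weighted graphs, and it leaves room for algorithms of depth $n^{0.01}$.

We determine the right exponent. We reduce $T$ iterations of an arbitrary circuit $C$ to an unweighted, bounded-degree graph with $T^{1+\alpha}|C|^{O(1)}$ vertices, in which *every* locally optimal LambdaCC clustering reveals the result. Unless all iterated computation admits a polynomial parallel speedup, no polynomial-work algorithm finds a local optimum on sparse graphs in depth $n^{1-\delta}$, although linear sequential time suffices. Under the same hypothesis, leaving less than an $\eta=n^{-\beta}$ fraction of the vertices unstable takes depth $(1/\eta)^{1\pm o(1)}$, which ordinary rounds of vertex moves attain. The same bounds hold for locally optimal cuts.

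## 1 Introduction

The Louvain method [10] clusters a graph by moving one vertex at a time while the objective improves. Call a clustering *stable* if no such move remains. Shi, Dhulipala, Eisenstat, Łącki and Mirrokni [22] parallelized the method for the LambdaCC objective [24] by moving vertices concurrently and capping the number of rounds. To explain why a relaxation is needed, they proved that reproducing Louvain's clustering is P-complete.

Their theorem does not settle whether local search can be sped up. Its instances have resolution zero, a negative edge and geometrically shrinking weights, whereas the graphs of interest are sparse and unweighted. It does not constrain an algorithm that finds some other stable clustering. Above all, P-completeness is evidence only against polylogarithmic depth, and depth $\sqrt n$ would already be ample parallelism on a billion edges.

We close these gaps with a reduction of almost linear size.

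**Theorem 1.** *Fix a rational resolution $\lambda\in(0,1)$ and $\alpha\in(0,1]$. There are a constant $\Delta$ and a deterministic NC algorithm with the following behavior. Its input is a circuit $C$ with equally many inputs and outputs, a string $s$, and $T$ in unary. It outputs a simple unweighted graph of maximum degree at most $\Delta$ with $O(T^{1+\alpha}|C|^{c_0})$ vertices, where $c_0$ is absolute, and one pair of vertices for each output bit. In every stable clustering, the $i$-th pair shares a cluster if and only if the $i$-th bit of $C^T(s)$ is 1. The same holds for locally optimal cuts.*

Theorem 1 is unconditional. A polynomial depth lower bound would separate P from NC, so it requires an assumption.

**Iteration hypothesis.** There is no $\delta>0$ for which $C^T(s)$ can always be computed with work $(T|C|)^{O(1)}$ and depth $T^{1-\delta}|C|^{O(1)}$.

This is a worst-case assumption. Its failure would give polynomial speedups for iterated hashing and repeated squaring, on which time-lock puzzles and verifiable delay functions rest [11, 20].

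**Theorem 2.** *Fix $\lambda$ as above and $\beta\in(0,1]$, and let $\eta=n^{-\beta}$. Consider finding a clustering with fewer than $\eta n$ unstable vertices in an unweighted graph of maximum degree $\Delta$.*

*(a) For every $\Delta$, parallel vertex moves do this with polynomial work and depth $\eta^{-1}\log^{O(1)}n$.*

*(b) Under the iteration hypothesis, for every $\delta\in(0,1)$ there is a $\Delta$ for which no polynomial-work algorithm does this in depth $O(\eta^{-(1-\delta)})$.*

*The same holds for cuts.*

The case $\beta=1$ is exact stability. There, polynomially many processors give no polynomial speedup over one. The lower bound applies to every algorithm, whether or not it moves vertices or compresses the graph. These are worst-case statements, and $\Delta$ is a large constant.

The main obstacle is that an edge pulls on both of its endpoints. To make information flow forward, each gate must be held more firmly than it holds its successors. This loses a constant factor per gate. We restore the lost strength with *registers*.

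A register stores a locally testable encoding of a segment of the computation and has no false local optimum. A weak correct input drives it to the correct encoding, and it can then drive two further registers. It needs a strong copy only of the segment's initial state. Every state is reached through a short chain of segments, so the losses multiply to a subpolynomial factor. Encodings of long segments are merged locally from those of short ones, which keeps the size almost linear.

**Further related work.** Schäffer and Yannakakis [21] proved that finding a locally optimal cut is PLS-complete with weights and P-complete without, on graphs of unbounded degree. Weighted hardness extends to degree five [14] and to hedonic games [16]. Condon [12] introduced size-preserving reductions for ruling out polynomial speedups. Balliu et al. [5] find local optima of bounded-degree graphs in polylogarithmically many LOCAL rounds, with unrestricted local computation. Theorem 2 shows that, under the hypothesis, their result has no polynomial-work analogue even at depth $n^{1-\delta}$.

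Our encoding uses known PCP ideas: partial sums [18], quotient certificates [7], bundling queries along curves [4], and canonical proofs [13]. The tables in Section 4.3 combine the tensor test of [4] with the set-multilinear encoding of Amireddy et al. [3]. Merging proofs over time follows Valiant [23] and Naor, Paneth and Rothblum [19]. Our contribution is to make stability alone force all of these encodings to be correct, at almost linear total size.

## 2 Preliminaries

With unit vertex weights, the LambdaCC objective is, up to scaling, $\sum_X\big(e(X)-\lambda\binom{|X|}2\big)$. The sum is over clusters $X$, and $e(X)$ counts the edges inside $X$. The *utility* of $v$ at $X$ is
$$|N(v)\cap X|-\lambda|X\setminus\{v\}|.$$
Moving $v$ changes the objective by the change in its utility. A vertex is *stable* if it gains nothing by moving to another cluster or to a new singleton. For cuts, a vertex is stable if at least half of its edges are cut.

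It suffices to iterate *quadratic maps* on $\mathbb F_2^w$:
$$s_{t+1}(z)=\sum_{x,y}\chi(z,x,y)\,s_t(x)s_t(y).$$
Indeed, arrange $C$ in layers of AND, XOR and copy gates, feed the last layer into the first, and add a coordinate that stays 1. Then $w=|C|^{O(1)}$, and one application of $C$ takes $|C|^{O(1)}$ steps.

We use the following results. Distances between functions are relative.

**Fact 1** [2, 9]. For each $D$ there is $c_D>0$ with the following property. If $U:\mathbb F_2^n\to\mathbb F_2$, $n>D$, has distance $\rho$ from the polynomials of degree at most $D$, then
$$\Pr_{x,y_1,\dots,y_{D+1}}\Big[\sum_{S\subseteq[D+1]}U\big(x+\textstyle\sum_{i\in S}y_i\big)\ne0\Big]\ge c_D\rho.$$
For polynomials of degree at most $D$ the sum vanishes. This *self-correction formula* expresses any $U(x)$ through $2^{D+1}-1$ values at uniformly distributed positions.

**Fact 2** [1]. A multiset in $\mathbb F_2^n$ is *$\varepsilon$-biased* if every nontrivial character has average at most $\varepsilon$ on it in absolute value. There are explicit such multisets whose size is a power of two and is $O(n^2/\varepsilon^2)$.

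**Fact 3** [8; see also 6]. There is an absolute constant $C_1$ with the following property. Let $|\mathbb F|=q\ge C_1(d+M\log q)$, let $\mathcal V\subseteq\mathbb F^M$ be $1/(C_1M\log q)$-biased, and let $\gamma\le1/C_1$. Choose $x\in\mathbb F^M$ and $v\in\mathcal V$ uniformly. Suppose that the restrictions of $f:\mathbb F^M\to\mathbb F$ to the lines $\{x+\tau v\}$ and $\{\tau x\}$ both have expected distance at most $\gamma$ from degree at most $d$. Then $f$ is $C_1\gamma$-close to a polynomial of total degree at most $Md$.

**Fact 4** [15]. For each $\zeta>0$ and each power of two $n$, there is an explicit regular multigraph on $n$ vertices, of degree $O_\zeta(1)$, whose random-walk operator is within $\zeta$ of exact averaging in operator norm. (Take a power of a Gabber–Galil graph, tensored with averaging on two points if $n$ is not a square.)

On bounded-degree graphs, maximal independent sets and colorings with $O(1)$ colors are computable in NC [17].

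## 3 Algorithm and Lower Bound

### 3.1 Parallel Vertex Moves

*Proof of Theorem 2(a).* Start from singletons. In each round, every unstable vertex computes its best move. Two moves conflict if they involve a common cluster. Perform a maximal conflict-free set of moves.

A best move has nonnegative utility, so clusters never exceed $\Delta/\lambda+1$ vertices. Each move therefore has $O(1)$ conflicts, and a constant fraction of the unstable vertices move. Their gains add, and each gain is $\Omega(1)$ because $\lambda$ is a fixed rational. The objective is at most $\Delta n/2$, so only $O(1/\eta)$ rounds can begin with at least $\eta n$ unstable vertices. For cuts, flip a maximal independent set of unstable vertices. ∎

### 3.2 Structure of the Reduction

A *local potential* is a function $\Phi:[0,1]^n\to\mathbb R$ given as a sum of terms. Each term applies a smooth function from a fixed finite list to $O(1)$ variables, and each variable occurs in $O(1)$ terms. A point $x$ is *stationary* if
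$$(e-x_i)\,\partial_i\Phi(x)\le\tfrac12|e-x_i|\qquad\text{for all }i\text{ and }e\in\{0,1\}.$$

**Theorem 3.** *For every $\alpha\in(0,1]$, an NC algorithm maps $(\chi,s_0,T)$ to a local potential with $O(T^{1+\alpha}w^{c_1})$ variables, where $c_1$ is absolute. At every stationary point, $w$ designated variables equal $s_T$.*

**Proposition 4.** *A local potential on $n$ variables can be converted in NC into a simple unweighted bounded-degree graph with $O(n)$ vertices and a pair of vertices for each variable. Every stable clustering determines a stationary point $x$ such that, whenever $x_i\in\{0,1\}$, the $i$-th pair is together exactly when $x_i=1$. In a disjoint union of copies with $j$ unstable vertices, this conclusion holds for all but $O(j)$ copies. The same holds for cuts.*

Sections 4 and 5 prove Theorem 3, and the appendix proves Proposition 4. Together they give Theorem 1.

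*Proof of Theorem 2(b).* Construct the graph of Theorem 1 with $\alpha=\delta$, and let $n_0$ be its size. Take $J=\lceil(An_0)^{1/\beta}/n_0\rceil$ disjoint copies, for a large constant $A$. Then $1/\eta=\Theta(n_0)$ and $\eta n\le J/A$. By Proposition 4, most copies reveal $C^T(s)$. An algorithm of depth $O(\eta^{-(1-\delta)})$ would therefore compute $C^T(s)$ with polynomial work and depth $T^{1-\delta^2}|C|^{O(1)}$. ∎

## 4 Mergeable Encodings

Let $L=\lceil\log_2(Tw)\rceil$. We may assume that $L$ is large. The notation $o(1)$ refers to $L\to\infty$, and constants may depend on $\alpha$.

Put $b=L^{\lceil12/\alpha\rceil}$. Take a field $\mathbb F$ of size $q=2^r\in[bL^5,2bL^5)$ and a subset $H=\{h_0,\dots,h_{b-1}\}$. Let $m,\nu$ be the least positive integers with $b^m>T$ and $b^\nu\ge w$. Both are $O(L/\log L)$, and
$$(q/b)^m\le(bT)^{\alpha/2},\qquad q^{3\nu}\le(bw)^6.\tag{1}$$
Index states by $H^\nu$, padding with zeros. Let $\hat s_t$ and $\hat\chi$ be the extensions of $s_t$ and $\chi$ of individual degree below $b$. Then, as polynomials,
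$$\hat s_{t+1}(z)=\sum_{x,y\in H^\nu}\hat\chi(z,x,y)\hat s_t(x)\hat s_t(y).\tag{2}$$
The *code of time $t$* consists of the bits $\langle a,\hat s_t(z)\rangle$ for $z\in\mathbb F^\nu$ and $a\in\mathbb F_2^r$. It includes the bits of $s_t$.

### 4.1 Segments

A *segment of level 0* is a single step. For $1\le\ell\le m$, a *segment of level $\ell$* consists of $jb^{\ell-1}$ consecutive steps, where $1\le j\le b$, starting at a multiple of $b^\ell$. The level is part of its identity. Its *children* are its $j$ consecutive parts of level $\ell-1$ and length $b^{\ell-1}$.

Base-$b$ digits, least significant first, identify the steps of a segment with a grid $H_1\times\dots\times H_\ell$. Here $H_i=H$ for $i<\ell$, and $H_\ell=\{h_0,\dots,h_{j-1}\}$. Let $t^{\rm first}$ and $t^{\rm last}$ be the first and last grid points. Let $s_{\rm start}$ and $s_{\rm end}$ be the states before and after the segment. Put $Z_i=\prod_{h\in H_i}(t_i-h)$.

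Let $M=\ell+3\nu\le L$, and write points of $\mathbb F^M$ as $p=(t,z,u)$, where $u=(x,y)\in\mathbb F^{2\nu}$. Consider these conditions on a polynomial map $F=(I,S_0,\dots,S_{2\nu},Q_1,\dots,Q_\ell)$.

- **(a)** $I(t,z,u)=I(t,z,0)$. In each $t_k$, the components $I$, $S_0$ and $Q_i$ with $i<k$ have degree below $|H_k|$.
- **(b)** $S_i(p)=\sum_{h\in H}S_{i-1}(p\text{ with }u_i\text{ replaced by }h)$.
- **(c)** $S_0(p)-\hat\chi(z,u)\,I(t,x,0)\,I(t,y,0)=\sum_iZ_iQ_i(p)$.
- **(d)** For each $i$ and consecutive $h,h'\in H_i$,
$$I(h_0,\dots,h_0,h',t_{>i},z,0)=S_{2\nu}(h_{b-1},\dots,h_{b-1},h,t_{>i},z,0).$$
- **(e)** $I(t^{\rm first},z,0)=\hat s_{\rm start}(z)$.

**Lemma 5.** *Exactly one map $F^*$ satisfies (a)–(e). It has individual degree below $2b$, and $S_{2\nu}(t^{\rm last},z,0)=\hat s_{\rm end}(z)$. If $\ell\ge1$, then $F^*(p)$ is a polynomial of degree at most two in the values of the children's maps at $(t_{<\ell},z,u)$, $(t_{<\ell},x,0)$ and $(t_{<\ell},y,0)$.*

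*Proof.* At level 0 the conditions define $F^*$ directly. At level $\ell$, obtain every component except $Q_\ell$ by interpolating the children along $t_\ell$. The polynomial
$$S_0-\hat\chi\,I(t,x,0)I(t,y,0)-\sum_{i<\ell}Z_iQ_i$$
vanishes for $t_\ell\in H_\ell$. Let $Q_\ell$ be its quotient by $Z_\ell$. Interpolation and division act separately on each line in direction $t_\ell$, which gives the last claim. By induction, $I$, the $S_i$ and the $Z_iQ_i$ have individual degree below $2b$.

Conditions (a), (b), (c) and (e) hold by construction. By (2), at each grid point $I$ and $S_{2\nu}$ extend the states before and after that step. So (d) holds for $t_{>i}$ in the grid, and then everywhere by the degree bounds.

For uniqueness, go through the grid points in time order. Condition (e) or (d) determines $I(t,\cdot,0)$, and (c) and (b) then determine each $S_i(t,\cdot,\cdot)$. Conditions (a) and (b) extend these to all points. Finally, suppose that $\sum_iZ_iQ_i=0$ and that the $Q_i$ satisfy (a). Comparing degrees in $t_\ell$ gives $Q_\ell=0$. Continue with $t_{\ell-1},\dots,t_1$. ∎

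### 4.2 Blocks

Checking (a)–(e) *at $p$* inspects $F$ on $O(L)$ lines $\{P_i(p)+\tau e_i\}$. Here each $P_i$ is affine, each $e_i$ is a fixed vector (possibly zero), and $P_1$ is the identity. Degree conditions are checked on the axis-parallel lines through $p$. We also include the point $(t^{\rm last},z,0)$.

Choose distinct $\sigma_i\in\mathbb F$, and interpolate to obtain $P_\sigma$ and $e_\sigma$ of degree $O(L)$ in $\sigma$ that equal $P_i$ and $e_i$ at $\sigma_i$. Let $\mathcal V\subseteq\mathbb F^M$ be $L^{-2}$-biased. A *block* is a pair $B=(p,v)\in\mathbb F^M\times\mathcal V$, with the map
$$\varphi_B(\sigma,\tau,\tau',\tau'')=\tau''\big(P_\sigma(p)+\tau e_\sigma+\tau'v\big).$$

Form a multiset $\Theta$ from $\mathbb F^4$ by replacing $(\sigma,\tau'')$ with $(\sigma_1,1)$ whenever $\tau''=0$ or $P_\sigma$ is singular. The determinant of $P_\sigma$ is a nonzero polynomial of degree $O(L^2)$, so only an $o(1)$ fraction changes. For each $\theta\in\Theta$ and each $v$, the map $p\mapsto\varphi_B(\theta)$ is a bijection.

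Blocks sample well. For real $f$ of mean zero,
$$\mathbb E_B\big(\mathbb E_\theta f(\varphi_B(\theta))\big)^2\le\mathbb E_{p,v}\big(\mathbb E_\tau f(p+\tau v)\big)^2\le2L^{-2}\,\mathbb Ef^2.\tag{3}$$
The first step is Jensen's inequality. The second follows by Fourier expansion, since every nontrivial character averages to at most $1/q+L^{-2}$ on $\tau v$.

The *true view* $F^*\circ\varphi_B$ has total degree at most some $d=O(bL^2)$. A *view* of $B$ is any polynomial map $g$ on $\mathbb F^4$ of total degree at most $d$ that passes (a)–(e) at $p$, when $g(\sigma_i,\tau,0,1)$ is read as $F(P_i(p)+\tau e_i)$. Distinct views agree on an $o(1)$ fraction of $\Theta$.

**Lemma 6.** *Let $\gamma>0$ be a small constant. Assign views $g_B$ to some blocks. Suppose that, for some $f$, the value $g_B(\theta)$ is defined and equals $f(\varphi_B(\theta))$ for all but a $\gamma$ fraction of the pairs $(B,\theta)$. Then all but an $O(\gamma)$ fraction of the blocks have their true view. The implied constant is absolute.*

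*Proof.* Varying $\tau'$ or $\tau''$ produces the two kinds of lines in Fact 3. So each linear combination $c\cdot f$ of the components of $f$ is $O(\gamma)$-close to a polynomial of degree at most $Md$. Distinct such polynomials are far apart, so this polynomial depends linearly on $c$. Write it as $c\cdot F$. Averaging over $c$ shows that $f$ is $O(\gamma)$-close to $F$.

The map $F\circ\varphi_B$ has degree $O(bL^4)=o(q)$, so it equals $g_B$ for all but an $O(\gamma)$ fraction of the blocks. Hence $F$ passes the checks at more than half of all $p$. The checks are polynomial equations in $p$ of degree $o(q)$, so they hold identically. Lemma 5 gives $F=F^*$. ∎

### 4.3 Tables

Regard the values of a view as bit vectors, and let $\mathcal A$ be a $0.1$-biased multiset of vectors of that length. The *content* $\omega$ of a view $g$ lists:

- the bits of all values of $g$;
- the bits $\langle a,g(\theta)\rangle$ for $a\in\mathcal A$ and $\theta\in\Theta$;
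- all $\mathbb F_2$-linear functionals of the values that $g$ gives to $I(t^{\rm first},z,0)$ and $S_{2\nu}(t^{\rm last},z,0)$.

Apart from (e), being the content of a view is a system of $L^{O(1)}$ equations of degree at most two over $\mathbb F_2$, without constant terms. Let $K=\lceil L^{1/4}\rceil$. For a constant $c$, index both bits and equations by $[K]^c$, forcing unused bits to zero. Since $\omega_i^2=\omega_i$, the system has the form
$$\sum_{k\in[K]^{2c}}E(j,k)(\omega\otimes\omega)_k=0\qquad(j\in[K]^c).$$
For vectors $\xi_i,\mu_i\in\mathbb F_2^K$ and matrices $\Xi_i\in\mathbb F_2^{K\times K}$, define
$$W(\xi)=\sum_j\omega_j\prod_{i\le c}\xi_i(j_i),$$
$$G(\mu,\Xi)=\sum_{j,k,k'}E(j,k)(\omega\otimes\omega)_{k'}\prod_{i\le c}\mu_i(j_i)\prod_{i\le2c}\Xi_i(k_i,k'_i).$$
The *table* of the view is the truth table of $U=W+G$. It has degree at most $D=3c$ and size $2^{O(\sqrt L)}$. Every content bit is an entry of it. Tables of views are called *legal*.

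Given any polynomial $U$ of degree at most $D$, set $W=U(\xi,0,0)$ and $G=U(0,\mu,\Xi)$. Then $U$ is legal exactly when the following hold.

1. $U=W+G$, and $W$ and $G$ are additive in each argument.
2. $G(\mu,\xi'_1\xi_1^{\top},\dots,\xi'_{2c}\xi_{2c}^{\top})=E(\mu,\xi')\,W(\xi_1,\dots,\xi_c)\,W(\xi_{c+1},\dots,\xi_{2c})$, where $E(\mu,\xi')$ is the multilinear form of $E$.
3. $G(\mu,\mathrm{Id},\dots,\mathrm{Id})=0$.
4. The entries encoding $I(t^{\rm first},z,0)$ match the code of the start time at $z$.

Indeed, item 1 defines $\omega$, item 2 determines $G$ because rank-one matrices span, item 3 is the system of equations, and item 4 is (e).

Items 1–3 are $O(1)$ identities of degree at most $9c$, each reading $O(1)$ entries. A false one fails on at least a $2^{-9c}$ fraction of its instances. If they all hold and item 4 fails, then it fails for half of the functionals.

## 5 Registers

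Fix a segment, and let $x^*$ list the tables of all its true views. For a function $f$ of a point $x$ with entries in $[0,1]$, write $\dot f$ for its derivative in the direction $x^*-x$. Write $y_-=\max(-y,0)$. Norms are normalized by the number of entries. Let $\psi_{a,a'}$ be a smooth nondecreasing function that is 0 up to $a$ and 1 from $a'$ on.

### 5.1 A Decoder Without Barriers

We need a decoder whose outputs almost never decrease as $x$ moves toward $x^*$. We first allow large fan-in.

Call a map *balanced* if it is onto and its fibers have equal size. An *averaging circuit* performs $O(1)$ operations on arrays whose index sets have power-of-two sizes. An operation applies a fixed smooth function entrywise, pulls an array back along a balanced map, or averages over the fibers of one. The inputs are $x$, fixed Boolean arrays, and a *reference* array indexed like the code of a time.

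**Lemma 7.** *There is an averaging circuit, with index sets of size at most $q^M2^{O(\sqrt L)}$, that has two arrays of output pairs $(y_0,y_1)$. The first has a pair for each bit of $x^*$. The second has a pair for each $(B,a)$, standing for the bit $\langle a,\hat s_{\rm end}(z)\rangle$, where $z$ is taken from $B$. If the reference is the code of the start time, then:*

*(i) At $x^*$, each $y_e$ indicates whether its bit equals $e$, and every average is taken over equal values.*

*(ii) For every $x$, each output array satisfies $\|(\dot y_e)_-\|_1\le o(1)\,\|x-x^*\|_1$.*

*Proof.* We evaluate Boolean functions of $O(1)$ entries by their multilinear extensions.

**Reading a table.** Let $\rho_B$ be the $\ell_1$ distance from the table $x_B$ to a nearest polynomial $U_B$ of degree at most $D$. The *score* of $B$ is the mean of $2x(1-x)$ over its table plus the mean rejection value of the test in Fact 1. Rounding $x_B$ and applying Fact 1 shows that the score lies between $\rho_B/A$ and $A\rho_B$, for a constant $A\ge1$.

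To read any prescribed position, average the self-correction formula and apply $\psi_{1/3,2/3}$. Each query is uniform in the table, so only balanced maps are used. If $\rho_B\le\rho_1:=2^{-D-3}$, the result is exactly the value of $U_B$. From these values the circuit obtains $\rho_B$ exactly. By the gaps in Section 4.3, it also obtains the exact indicator that $U_B$ is legal.

Put $\rho_0=\rho_1/(2A^2)$. Multiply the computed indicator by $1-\psi_{\rho_0/2,\rho_0}(\text{computed distance})$ and by $1-\psi_{\rho_1/2A,\rho_1/A}(\text{score})$. The last factor is 0 if $\rho_B>\rho_1$ and 1 if $\rho_B\le\rho_0$. So for every $x$ the product equals
$$\kappa_B=1-\psi_{\rho_0/2,\rho_0}(\text{distance from }x_B\text{ to the nearest legal table}).$$
When $\kappa_B>0$, let $g_B$ be the corresponding view. Its table is read exactly.

**Comparing blocks.** For a point $p'$, a vector $a\in\mathcal A$ and a bit $e$, let $\mathrm{vote}_e(p',a)$ be the average of $\kappa_B\mathbf 1[\langle a,g_B(\theta)\rangle=e]$ over the pairs with $\varphi_B(\theta)=p'$. For a small constant $\gamma$, define
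$$\mathrm{agr}_B=\mathbb E_{\theta,a}\,\psi_{2/3,3/4}\big(\mathrm{vote}_{\langle a,g_B(\theta)\rangle}(\varphi_B(\theta),a)\big),$$
$$\kappa'_B=\kappa_B\,\psi_{1-2\gamma,1-\gamma}(\mathrm{agr}_B),\qquad\Lambda=\psi_{1-2\gamma,1-\gamma}(\mathbb E_B\kappa'_B).$$
The value of $\mathrm{agr}_B$ is irrelevant when $\kappa_B=0$. Every output corresponds to a position $j$ in the table of some block $B$. Set
$$y_e=\Lambda\,\kappa'_B\,\mathbf 1[U_B(j)=e].$$
At $x^*$, all tests pass, all self-corrections are exact and all votes are unanimous. This gives (i).

**Monotonicity.** If $\mathbb E\kappa'_B<1-2\gamma$, then all outputs vanish near $x$. Assume otherwise, and put
$$\kappa_B^*=1-\psi_{\rho_0/2,\rho_0}(\|x_B-x_B^*\|_1),\qquad\varepsilon=\mathbb E_B(1-\kappa_B^*).$$
Then $\dot\kappa_B^*\ge0$ and $\varepsilon\le(2/\rho_0)\|x-x^*\|_1$. Also, $\kappa^*_B=\kappa_B$ if $B$ has its true view, and $\kappa_B^*=0$ otherwise.

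All but a $2\gamma$ fraction of the blocks have $\kappa_B'>0$. Their bits $\langle a,g_B(\theta)\rangle$ agree with the larger vote on all but a $2\gamma$ fraction of $(\theta,a)$. Let $f(p')$ be the value whose encoding by $\mathcal A$ is nearest to the winning bits at $p'$. Distinct encodings have distance at least $0.45$, so $g_B(\theta)=f(\varphi_B(\theta))$ for all but an $O(\gamma)$ fraction of pairs. Lemma 6 now gives $\varepsilon=O(\gamma)$. Fix $\gamma\le1/10$ so that $\varepsilon\le1/10$.

Call a point *bad* if $1-\kappa_B^*$ has average at least $1/5$ over the pairs $(B,\theta)$ through it. By the adjoint of (3) and Chebyshev's inequality, at most a $200\varepsilon/L^2$ fraction of the points are bad. Call a block *exceptional* if at least a $\gamma$ fraction of its $\theta$ map to bad points. The exceptional fraction is $O(\varepsilon/L^2)$.

At a point that is not bad, the true bit receives a vote above $4/5$, at $x$ and nearby. So, near $x$, a nonexceptional block has agreement above $1-\gamma$ if its view is true. It has agreement at most $0.55+\gamma+o(1)<1-2\gamma$ if its view is false. For such a block, near $x$,
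$$\kappa'_B=\kappa_B^*,\qquad\kappa'_B\mathbf 1[U_B(j)=e]=\kappa_B^*\mathbf 1[x_B^*(j)=e].$$
These quantities have nonnegative derivatives. On exceptional blocks their derivatives are $O(1)$, as are all derivatives in the circuit. Hence $\dot\Lambda\ge-O(\varepsilon/L^2)$, and the product rule gives (ii). ∎

### 5.2 Bounding the Degree

**Lemma 8.** *Each segment has a* register *with $N=q^M2^{O(\sqrt L)}$ main variables, $N$ reference variables and $2N$ ports.*

- *The main variables and the $N$* proof ports *are each spread evenly over the bits of $x^*$.*
- *The reference variables are spread evenly over the code of the start time, and the $N$* state ports *over the code of the end time.*
- *A port is a pair $(\pi_0,\pi_1)$ of smooth $[0,1]$-valued functions, from a fixed finite list, of $O(1)$ variables. Each variable is read by $O(1)$ ports.*

*Suppose that the reference variables are correct, and let $x^*$ also denote the correct main variables. Then at $x^*$ each $\pi_e$ indicates whether its bit equals $e$, and for every $x$,*
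$$\sum_{\rm ports}\sum_e(\dot\pi_e)_-\le\tfrac1{10}\sum_i|x_i-x_i^*|.\tag{4}$$

*Proof.* Let $N$ be the size of the largest index set in Lemma 7. Store each array in $N$ slots, shared equally among its indices. A balanced map then lifts to a bijection of slots. A pullback is such a bijection. A fiber average is a bijection followed by the operator $\Pi$ that averages the slots of each index. Begin by applying $\Pi$ to the main variables. This evaluates the circuit of Lemma 7 at $\Pi x$.

Now replace each $\Pi$ by the walk operator $\tilde\Pi$ of Fact 4, so that $\|\tilde\Pi-\Pi\|\le\zeta$. Write $\tilde f$ for the resulting version of an array $f$, and put $\rho=\|x-x^*\|_2$. Induction over the operations gives, with constants independent of $\zeta$,
$$\|f-f(x^*)\|_2+\|\dot f\|_2=O(\rho),\qquad\|\dot f\|_\infty=O(1),$$
$$\|\tilde f-f\|_2+\|\dot{\tilde f}-\dot f\|_2=O(\zeta\rho).$$
For an entrywise operation, this follows from the chain rule, bounded second derivatives and the bound on $\|\dot f\|_\infty$. For an average, Lemma 7(i) gives $(\tilde\Pi-\Pi)f(x^*)=0$, so
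$$\tilde\Pi\tilde f-\Pi f=\tilde\Pi(\tilde f-f)+(\tilde\Pi-\Pi)(f-f(x^*)).$$
Differentiating this identity handles $\dot f$.

Set $\pi_e=\psi(\tilde y_e)$ with $\psi=\psi_{1/3,2/3}$. Since $\psi'$ vanishes at 0 and 1, we have $\|\psi'(\tilde y_e)\|_2=O(\rho)$. Moreover,
$$(\dot\pi_e)_-\le\psi'(\tilde y_e)\big((\dot y_e)_-+|\dot{\tilde y}_e-\dot y_e|\big).$$
By Lemma 7(ii) and Cauchy–Schwarz, the mean of the right side is at most $o(1)\|x-x^*\|_1+O(\zeta\rho^2)$. As $\rho^2\le\|x-x^*\|_1$, a small constant $\zeta$ gives (4). ∎

### 5.3 Proof of Theorem 3

**Wires and gates.** A *wire* from a port to a variable $y$ is the term $\pi_1y+\pi_0(1-y)$. The potential $\Phi$ is the sum of all wires. Constant bits are supplied by constant ports.

Each main variable receives one wire carrying its intended bit, and each register port sends at most two wires. Each reference variable receives $k_0$ wires. The constant $k_0$ exceeds by at least 1 the total absolute derivative of all other terms containing that variable.

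A NAND gate has two variables $y,y'$, each receiving two wires. Its port is $(yy',1-yy')$ and sends one wire. Duplicating subformulas, a NAND formula of depth $h$ uses at most $4^h$ input wires.

**Construction.** Write each time $t\ge1$ as $t=a+jb^{\ell-1}$, where $b^\ell\mid a$ and $1\le j<b$. The *supplier* of $t$ is the level-$\ell$ segment from $a$ to $t$. The code of time 0 is constant.

Each segment gets a binary tree of registers. The proof ports of an internal register feed the main variables of the two registers below it. The ports of the leaves serve other segments. All reference variables are fed by state ports of the supplier of the start time.

The main variables of the root are fed by formulas.

- At level 0, each table entry has degree at most four in the $w$ bits of the start state. These bits come from the supplier, and the formula has depth $O(1+\log w)$.
- At higher levels, the content of a block is $\mathbb F_2$-linear in the values $F^*(\varphi_B(\theta))$ for $\theta\in\Theta$. By Lemma 5, each table entry has degree at most four in $L^{O(1)}$ bits of the children's tables. These come from the children's proof ports, and the formula has depth $O(\log L)$.

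Finally, $w$ output variables each receive a wire from the supplier of $T$.

**Correctness.** Fix a stationary point. Order the segments by end time and then by level. We show by induction that every variable has its intended value.

A wire from a correct port contributes derivative exactly 1 toward the intended bit. For a gate, reference or output variable, the net derivative toward that bit is therefore at least 1. Stationarity forces the variable to be correct.

Now consider a register whose references and incoming ports are correct. Put $\varrho=\sum_i|x_i-x_i^*|$, summed over its main variables, and differentiate in those variables only. Incoming wires contribute $\varrho$ to $\dot\Phi$. In an outgoing wire, the coefficients of $\pi_0$ and $\pi_1$ lie in $[0,1]$, *whatever the later variables are*. By (4), outgoing wires contribute at least $-\varrho/5$. Stationarity gives $\frac45\varrho\le\dot\Phi\le\frac12\varrho$, so $\varrho=0$.

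**Size.** Each point equals $\varphi_B(\theta)$ for $q^4|\mathcal V|$ pairs $(B,\theta)$. Each point of a child is used by at most $3q^{1+3\nu}$ points of a parent, and each segment has at most $b$ parents. Each supplier feeds the formulas of at most one level-0 segment. So $(Tw)^{o(1)}w^{O(1)}$ leaves per segment suffice for all formulas, with an absolute exponent of $w$.

Let $V(\mathsf S)$ count the main variables of a segment $\mathsf S$ of level $\ell$. References and state ports are both spread evenly over the code. We can therefore size the trees so that
$$V(\mathsf S)\le V_0(\mathsf S)+2k_0\sum_{\mathsf S'}V(\mathsf S'),\qquad V_0(\mathsf S)=q^\ell(Tw)^{o(1)}w^{O(1)},$$
where $\mathsf S'$ ranges over the segments whose start time $\mathsf S$ supplies.

Passing from a segment to the supplier of its start time removes one nonzero digit from the start time. The recursion thus has depth at most $m$, and it multiplies $\sum V_0$ by at most $O(1)^m=(Tw)^{o(1)}$. There are at most $bT/b^\ell$ segments of level $\ell$. By (1), the total size is at most
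$$T\,(q/b)^m\,(Tw)^{o(1)}w^{O(1)}=O(T^{1+\alpha}w^{c_1}).$$

All coefficients come from interpolation and linear algebra. The tree sizes come from a recursion of depth $m$, and slots and wires are matched by sorting. So the construction is in NC. ∎

## 6 Conclusion

Under the iteration hypothesis, a parallel Louvain method cannot guarantee convergence in depth polynomially below its sequential running time. Simple rounds of vertex moves already give the best possible exponent for the trade-off between depth and the number of unstable vertices. Our degree bound grows as $\delta$ shrinks, and the exponent for small degrees remains open. We also leave modularity open. There the one-cluster partition is stable, so a quality requirement must be added to the problem.

## References

1. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms*, 1992.
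2. N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inf. Theory*, 2005.
3. P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429.
4. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
5. A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.
6. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SICOMP*, 2006.
7. E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SICOMP*, 2008.
8. E. Ben-Sasson, M. Sudan, S. Vadhan, A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. *STOC*, 2003.
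9. A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, D. Zuckerman. Optimal testing of Reed–Muller codes. *FOCS*, 2010.
10. V. Blondel, J.-L. Guillaume, R. Lambiotte, E. Lefebvre. Fast unfolding of communities in large networks. *J. Stat. Mech.*, 2008.
11. D. Boneh, J. Bonneau, B. Bünz, B. Fisch. Verifiable delay functions. *CRYPTO*, 2018.
12. A. Condon. A theory of strict P-completeness. *Comput. Complexity*, 1994.
13. I. Dinur, O. Goldreich, T. Gur. Every set in P is strongly testable under a suitable encoding. *ITCS*, 2019.
14. R. Elsässer, T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. *ICALP*, 2011.
15. O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *JCSS*, 1981.
16. M. Gairing, R. Savani. Computing stable outcomes in symmetric additively-separable hedonic games. arXiv:1509.05322.
17. A. Goldberg, S. Plotkin, G. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*, 1988.
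18. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
19. M. Naor, O. Paneth, G. Rothblum. Incrementally verifiable computation via incremental PCPs. *TCC*, 2019.
20. R. Rivest, A. Shamir, D. Wagner. Time-lock puzzles and timed-release crypto. MIT technical report, 1996.
21. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SICOMP*, 1991.
22. J. Shi, L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni. Scalable community detection via parallel correlation clustering. arXiv:2108.01731.
23. P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. *TCC*, 2008.
24. N. Veldt, D. Gleich, A. Wirth. A correlation clustering framework for community detection. *WWW*, 2018.

## A From Potentials to Threshold Networks

The three appendices prove Proposition 4. Their notation is independent of Sections 4 and 5.

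A *threshold network* is a graph with edge signs and integer biases $b_v$. In a state $s\in\{0,1\}^V$, the *field* at $v$ is $h_v=b_v+\sum_{u\sim v}\mathrm{sign}(uv)s_u$. The state has *slack $\beta$* if $h_v>\beta$ implies $s_v=1$ and $h_v<-\beta$ implies $s_v=0$. For any constant $\beta$, we build a bounded-degree network whose states of slack $\beta$ yield stationary points.

**Normal form.** Approximate the terms of $\Phi$ by polynomials, changing each $\partial_i\Phi$ by at most $1/10$. By polarization, each monomial is a linear combination of powers of sums $y$ of variables, with repetition allowed. Make each such summand convex on its range by adding $Ay^2$ for a large constant $A$. Expand the compensating term $-Ay^2$ using
$$-x_ix_j=\tfrac12(x_i+1-x_j)^2-\tfrac12x_i^2-\tfrac12x_j^2+\text{an affine function}.$$
Up to a constant, the potential becomes
$$\Phi'=\sum_u\Psi_u(y_u)-\sum_i\big(\tfrac12a_ix_i^2+c_ix_i\big),\qquad a_i\ge0.$$
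Each $y_u$ is a sum of $O(1)$ literals $x_i$ or $1-x_i$. After shifting linear terms, $f_u=\Psi_u'$ is nonnegative and nondecreasing on the range of $y_u$. Extend it by constants outside that range. We call $u$ a *unit*. Variable $i$ has $d_i=O(1)$ occurrences, of which $d_i^-$ are negated. We may assume $d_i\ge1$.

**Groups.** Let $R$ be a large constant, and let $f:\mathbb R\to[0,J]$ be nondecreasing and Lipschitz, with $J\in\{1,3\}$. A *group with response $f$* is an independent set of $JR$ vertices. Adjacent groups are joined completely, with a single sign. The *input* $I$ of a group is the signed number of its neighbors that are on, divided by $R$. Its *value* is the number of its own vertices that are on, divided by $R$.

Give its $k$-th vertex the bias $-\lfloor R\theta_k\rfloor$, where $\theta_k=\inf\{I:f(I)\ge k/R\}$, truncated at distance 1 outside the range of possible inputs. With slack $\beta$, the value is $f(I)+O(1/R)$. We write $\approx$ for equality up to $O(1/R)$.

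**The network.** Fix a small constant $\varepsilon>0$. Unit $u$ is a group with value $z_u$ and response $\varepsilon f_u\le1$. Variable $i$ is a group with value $x_i$ and response
$$\mathrm{clamp}_{[0,1]}\frac{I+d_i^--\varepsilon c_i}{d_i+\varepsilon a_i}.$$
For each occurrence in $u$ of a literal $l=\sigma x_i+e$, where $\sigma=\pm1$, connect the two groups by a path of *relay* groups. The link at the variable has sign $\sigma$, and the other links are positive. Either of two paths may be used, with responses clamped to $[0,3]$.

- A *short* path has one relay, with response $I+e$. Its value is $\approx l+z_u$.
- A *long* path has two relays, with responses $(I+e)/2$ and $I$. Their values satisfy $r_1\approx(l+r_2)/2$ and $r_2\approx r_1+z_u$. Hence $r_1\approx l+z_u$ and $r_2\approx l+2z_u$.

In both cases $z_u\approx\varepsilon f_u(y_u)+O(\varepsilon^2)$. The input of variable $i$ is $\approx d_ix_i-d_i^-+\sum\sigma z_u$, summed over its occurrences. Thus
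$$x_i\approx\mathrm{clamp}_{[0,1]}\Big(x_i+\frac{\varepsilon\,(\partial_i\Phi'(x)+O(\varepsilon))}{d_i+\varepsilon a_i}\Big).$$

Choose $\varepsilon$ small and then $R$ large. If $\partial_i\Phi(x)>1/4$, then $x_i\approx1$. If $\partial_i\Phi(x)<-1/4$, then $x_i\approx0$. Moving these coordinates to the boundary changes each derivative by $O(1/R)$, and so gives a stationary point. If a coordinate of that point is 0 or 1, the input of its group is $\Omega(1)$ away from $\theta_{\lceil R/2\rceil}$ on the corresponding side. So the group's *middle vertex* carries that bit.

## B Correlation Clustering

Put $k=\lfloor1/(1-\lambda)\rfloor$, so that $k(1-\lambda)>\lambda$. Take the network of Appendix A with short paths and slack $k+1$. Call its vertices *players*.

**Hubs.** Each variable and each unit gets an *on-hub* and an *off-hub*. The on-hub of a relay is that of its unit. Its off-hub is the variable's off-hub if $\sigma=1$, and the variable's on-hub otherwise. Players inherit the hubs of their group.

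Adjacent players share exactly one hub. Their edge is positive exactly when this hub has the same role for both. Suppose that each player sits at the hub named by its state. Then the number of neighbors of $v$ at its on-hub, minus the number at its off-hub, is $\sum_u\mathrm{sign}(uv)s_u$ plus a known constant.

Regard groups as edges between hubs. Color the hubs with $O(1)$ colors so that hubs within distance two differ. Let $W$ bound the number of players per hub, and put $Y=W(W/\lambda+1)$.

**The graph.** Keep the players and their edges, dropping the signs. For each hub $h$, add the following.

- A clique, the *core*, joined to all players of $h$. Its size $K_h$ depends only on the color of $h$.
- An independent set of $R'$ *residents*, joined to the core. Each player is joined to more than $3Y+2W$ residents of each of its hubs. The two numbers are chosen so that, counting residents, the difference above becomes exactly the field $h_v$. A constant $R'$ suffices.
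- An independent set of $\lceil K_h/\lambda\rceil+2$ *fillers*, joined to the core. Each filler is also joined to its own private $k$-clique.

The core sizes are constants. The smallest is sufficiently large in terms of $\lambda$, $W$ and $R'$, and each is sufficiently large in terms of the previous one.

Consider a stable clustering. Comparison with a singleton shows that
$$\text{each vertex of a cluster }X\text{ has at least }\lambda(|X|-1)\text{ neighbors in }X.\tag{5}$$

**Step 1: cores stay whole.** If two vertices with the same closed neighborhood were separated, their gains from moving to each other's clusters would sum to $2(1-\lambda)>0$. So each core lies in one cluster $X_h$, and each private clique lies in one cluster. By (5) and the choice of sizes, cores of different colors lie in different clusters.

**Step 2: the members of $X_h$.** By (5), each non-core vertex of $X_h$ is adjacent to a core in $X_h$, since its other neighbors are too few. No vertex is adjacent to two cores of the same color. So $X_h$ splits into $j$ disjoint parts, each consisting of a core and its neighbors in $X_h$. By (5), each part has more than $\lambda|X_h|$ vertices. Hence $j\le\lceil1/\lambda\rceil-1$.

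**Step 3: fillers fix the size.** A filler in $X_h$ has exactly $K_h$ neighbors there. So by (5), some filler of $h$ lies outside $X_h$. Its utility is at most $k$, which gives $K_h-\lambda|X_h|\le k$. For large $K_h$, this implies $|X_h|>j(K_h+R'+W)$. Therefore $X_h$ contains a filler $f$.

The private clique of $f$ is not in $X_h$, and it forms a cluster by itself. For $k=1$ this is immediate from (5). For $k\ge2$ we have $\lambda\ge1/2$, and (5) fails on the smaller side of any disconnected cluster. Stability of $f$ now gives $K_h-\lambda(|X_h|-1)\ge k(1-\lambda)>\lambda$. Thus
$$0<K_h-\lambda|X_h|\le k.\tag{6}$$

**Step 4: players and residents sit at hubs.** By (6), a resident of $h$ outside $X_h$ must have positive utility. It therefore shares its cluster with a player of $h$. That cluster has at most $W/\lambda+1$ vertices by (5), so at most $Y$ residents of $h$ lie outside $X_h$.

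A player in a cluster without a core has utility at most $2W+2Y$, and it would get more at either of its hubs. By Step 2, every player lies in the cluster of one of its own hubs. A resident outside $X_h$ would then share a cluster with a core to which it is not adjacent, contradicting Step 2. So all residents lie with their cores.

**Step 5: the state has slack $k+1$.** Let $s_v=1$ when $v$ is with its on-hub. By the coloring, a neighboring player lies in $X_h$, for a hub $h$ of $v$, only if it has chosen $h$ itself. By (6), the utilities of $v$ at its two hubs differ by $h_v$, up to an error of at most $k+1$.

So Appendix A applies. The pair for variable $i$ consists of its middle vertex and a core vertex of its on-hub.

**Copies.** Define a *hop* to follow an edge or to move within a cluster. For a given copy, Steps 1–5 use stability only within $O(1)$ hops of that copy. If they fail, take a shortest sequence of hops from the copy to an unstable vertex. All earlier vertices on it are stable, so by (5) every cluster it uses has at most $\Delta/\lambda+1$ vertices. Each unstable vertex is reached in this way from $O(1)$ copies. ∎

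## C Locally Optimal Cuts

Write the sides of a cut as spins $\pm1$. In a locally optimal cut, each spin is opposite to the sum of its neighbors' spins whenever that sum is nonzero. We cannot rely on a global reference spin, so we use local ones.

**Reference gadgets.** For a large constant $Y$, take independent sets $P^0,P^-,P^+$ of sizes $2Y+1$, $2Y+1$ and $Y$. Join $P^-$ completely to the other two. Allow each vertex of $P^-\cup P^+$ at most $Y$ further neighbors.

The vertices of $P^0$ have the same neighborhood, which has odd size, so they share a spin $\rho$. (This observation is also used in [5].) Then $P^-$ has spin $-\rho$ and $P^+$ has spin $\rho$. By joining a vertex to these sets, we can add any bounded integer multiple of $\rho$ to its neighbor sum.

**The graph.** Take the network of Appendix A with slack 0. Include *both* paths for every occurrence, and drop the signs. Give each variable $i$ and each unit $u$ a gadget, with spin $\rho_i$ or $\rho_u$. Assign each network vertex an orientation $o_v$:

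- $\rho_i$ on variable $i$, and $\rho_u$ on unit $u$;
- $-\rho_u$ on relays adjacent to $u$;
- $\rho_u$ on the first relay of a long path to $u$.

Define $s_v$ by writing the spin of $v$ as $o_v(2s_v-1)$. Use the gadgets to add $\sum_{v'\sim v}o_{v'}-2b_vo_v$ to the neighbor sum of $v$. That sum becomes
$$-2o_v\Big(b_v-\sum_{v'\sim v}o_vo_{v'}s_{v'}\Big).$$
So $s$ has slack 0 for the edge signs $-o_vo_{v'}$.

Relay–relay and relay–unit links are positive, as required. The link at the variable has sign $\sigma'=\rho_i\rho_u$ on the short path and $\sigma'=-\rho_i\rho_u$ on the long path. Exactly one of the two paths therefore has the required sign $\sigma$.

Add $-A(1-\sigma\sigma')$ to the bias of every relay vertex on each path, where the constant $A$ exceeds all possible fields. This is realizable, because its product with $o_v$ is a fixed integer combination of $\rho_i$ and $\rho_u$. The path with the wrong sign is then entirely off and contributes to no field. The other path is unaffected.

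What remains is a state of slack 0 in a network from Appendix A. The pair for variable $i$ consists of its middle vertex and a vertex of its set $P^0$. Distinct copies do not interact. This completes the proof of Proposition 4. ∎
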